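# Propensity Score Estimation from Prevalent Cohorts without Stationarity: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

## Summary

A propensity score fitted to prevalent cases must be corrected for the over-representation of long survivors. The available corrections rely on a model for the hazard or on a model for the incidence, usually stationarity. We determine the best possible accuracy when both may be wrong. We assume a logistic propensity score and a survival law that are stable over calendar time, bounded covariates with an atomless distribution, and independent censoring. Incidence and hazard may depend arbitrarily on the covariates.

Suppose that, as functions of time, the incidence is within $\varepsilon_1$ of a constant in a Hölder norm of order $\gamma$, and the hazard is within $\varepsilon_2$ of a known working hazard, bounded above and away from zero, in a Hölder norm of order $\beta$. We prove that the minimax mean squared error is of order
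$$
n^{-1}\bigl\{\log(2+n\varepsilon_2^2)+(n\varepsilon_1^2\varepsilon_2^2)^{1/(3+2\beta+2\gamma)}\bigr\}.
$$
For covariate-specific exponential incidence trends and a fixed $\varepsilon_2>0$, the order is $(\log n)^2/(n\log\log n)$. Both rates are attained by weighted logistic regression, with explicit weights tuned to the class.

## 1. Introduction

A prevalent cohort consists of subjects who already have a disease when a study begins. A subject can be recruited only by surviving from onset to recruitment. The composition of the cohort therefore reflects both the survival distribution and the past incidence of the disease. If incidence has been constant, the chance of recruitment is proportional to the survival time, and the sample is length-biased.

This selection distorts the propensity score of Rosenbaum & Rubin (1983), since a treatment that prolongs life is more common among prevalent cases than among new ones. Cheng & Wang (2012) remove the distortion through a model for the conditional hazard. Ertefaie, Asgharian & Stephens (2014), henceforth EAS, show that stationarity can take the place of that model. Their assumptions require constant incidence at every covariate value. This excludes changes in case mix, even if the total number of new cases per year is constant.

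We ask how far stationarity can be relaxed without a return to a correct hazard model. We give matching upper and lower bounds, with three main findings.

1. If incidence and hazard are unknown, with smoothness $\gamma$ and $\beta$ in time and none in the covariates, the optimal error is $n^{-s/(2s+1)}$ with $s=1+\beta+\gamma$. Root-$n$ estimation is impossible even when aggregate incidence is exactly constant. Without follow-up, $s$ falls to $1+\min(\beta,\gamma)$.
2. If stationarity and a working hazard are wrong by $\varepsilon_1$ and $\varepsilon_2$, their joint contribution to $n$ times the risk is the $(2s+1)$th root of $n\varepsilon_1^2\varepsilon_2^2$. A bias equal to the product of the two errors would contribute $n\varepsilon_1^2\varepsilon_2^2$ itself.
3. If incidence grows or decays exponentially, at a rate that is an arbitrary bounded function of the covariates, the risk exceeds that under stationarity by a factor of exact order $\log n/\log\log n$.

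The closest earlier work concerns covariate-dependent left truncation. Vakulenko-Lagun et al. (2022) use inverse weights from a fitted truncation model. Wang, Ying & Xu (2024a, 2024b) and Morenz, Wolock & Carone (2024) construct doubly robust or debiased estimators. Their root-$n$ theory requires consistent estimation of conditional nuisance functions, and their remainders involve products of estimation errors. Balakrishnan, Kennedy & Wasserman (2023) and Jin & Syrgkanis (2024) prove that such products are unavoidable for standard causal functionals when nothing is assumed about dependence on the covariates. The propensity score admits a better rate because it is shared by all onset cohorts, so these can be weighted freely. We know of no earlier minimax bounds for this problem. Our lower bounds use the random labelling of covariate values of Robins & Ritov (1997) and the paired perturbations of Robins et al. (2009).

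## 2. Prevalent sampling with nonstationary incidence

### 2.1. Notation

Let $X\in\mathbb R^p$ be the covariates, $D$ the binary treatment, and $T$ the time from onset to failure. In the target population the propensity score is
$$
\pi(x,\alpha)=\frac{\exp(\alpha^\top x)}{1+\exp(\alpha^\top x)}.
$$
We write $\pi_1=\pi$ and $\pi_0=1-\pi$. Given $(D,X)=(d,x)$, the population failure time has hazard $\lambda(t\mid d,x)$, density $f(t\mid d,x)$ and survivor function $S(t\mid d,x)$.

Onsets occurring $a$ time units before recruitment, with covariates in $dx$, have intensity proportional to $g(a\mid x)\,da\,Q(dx)$, where $Q$ is a probability measure. Stationarity is the case $g\equiv1$.

For a recruited subject, $A$ is the time from onset to recruitment, $R=T-A$ is the residual lifetime, and $C$ is the residual censoring time, with survivor function $S_C$. We observe $n$ independent copies of $(Y,A,\delta,D,X)$, where $Y=A+\min(R,C)$ and $\delta=1(R\le C)$.

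For a function $u$ on $[0,1]$, put $\|u\|_0=\sup|u|$. For $\beta>0$, let $j$ be the largest integer strictly below $\beta$ and put
$$
\|u\|_\beta=\sum_{i=0}^{j}\sup|u^{(i)}|+\sup_{t\ne t'}\frac{|u^{(j)}(t)-u^{(j)}(t')|}{|t-t'|^{\beta-j}}.
$$
These norms always refer to $[0,1]$, which fixes the unit of time.

### 2.2. Assumptions

Fix $M\ge3$ and $\beta,\gamma\ge0$. Let $0\le\varepsilon_1\le1/2$ and $0\le\varepsilon_2\le M$. Let $\lambda_*(t\mid d,x)$ be a known measurable working hazard on $[0,1]$, with values in $[1/M,M]$ and survivor function $S_*$. We assume the following.

- **A1.** In the target population, $(D,T)$ is independent of the onset time given $X$.
- **A2.** $C$ is independent of $(A,T,D,X)$.
- **A3.** $\|\lambda(\cdot\mid d,x)-\lambda_*(\cdot\mid d,x)\|_\beta\le\varepsilon_2$ for all $d,x$.

For the incidence we assume one of the following.

- **I1.** $\|g(\cdot\mid x)-1\|_\gamma\le\varepsilon_1$ for all $x$.
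- **I2.** $g(a\mid x)=\exp\{\theta(x)a\}$, with $|\theta(x)|\le\varepsilon_1$ for all $x$.

Only measurability is required in $x$. An investigator with no hazard model may take $\lambda_*\equiv1$ and $\varepsilon_2=M$, which covers every hazard with $\|\lambda\|_\beta\le M-1$.

Under A1, the law of $(A,T,D,X)$ for a recruited subject is
$$
\mu^{-1}g(a\mid x)\,\pi_d(x,\alpha)\,f(t\mid d,x)\,1(0<a<t)\,da\,dt\,Q(dx), \tag{1}
$$
where $\mu$ is the normalizing constant. We also impose conditions C.1 and C.2 of the Appendix. They require bounded, nondegenerate covariates with an atomless law, bounded $\alpha$ and $\mu$, and some follow-up.

The minimax risk is
$$
\mathcal R_n=\inf_{\tilde\alpha}\ \sup_{\alpha,g,\lambda}E|\tilde\alpha-\alpha|^2,
$$
with the supremum taken under these assumptions and with $Q$ and $S_C$ fixed. Our lower bounds thus hold even when $Q$ and $S_C$ are known. Our estimators do not use that knowledge. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(p,M,\beta,\gamma)$. Throughout,
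$$
s=1+\beta+\gamma,\qquad \ell=\log(20+n\varepsilon_2^2),\qquad z=n\varepsilon_1^2\varepsilon_2^2 .
$$

## 3. Propensity score estimation under nonstationary incidence

For a weight $W$ computed from one observation, define
$$
E_{d,x}(W)=E(W\mid D=d,X=x)\int_0^\infty g(a\mid x)S(a\mid d,x)\,da .
$$
By (1), the function $WX\{D-\pi(X,\alpha)\}$ has mean zero whenever $E_{d,x}(W)$ does not depend on $d$. The EAS weight $\delta/\int_0^YS_C$ has this property when $g\equiv1$, but not in general.

Let $\phi$ and $\kappa$ be bounded measurable functions that vanish outside $[0,1/2]$ and $[0,1/2]^2$, respectively, and satisfy
$$
\kappa(a,t)=\phi(a)\qquad(0\le t<a). \tag{2}
$$
Suppressing $(D,X)$ in $S_*$ and $\lambda_*$, define
$$
W=\frac{\phi(A)}{S_*(A)}-\frac{\delta\,\kappa(A,Y)}{S_*(Y)S_C(Y-A)}+\int_A^Y\frac{\kappa(A,t)\lambda_*(t)}{S_*(t)S_C(t-A)}\,dt , \tag{3}
$$
where a fraction with zero numerator is zero. Put $\rho=S/S_*$, so that $\rho(0)=1$ and $\rho'=-(\lambda-\lambda_*)\rho$. Then
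$$
\begin{aligned}
E_{d,x}(W)&=\int\phi(a)g(a\mid x)\rho(a\mid d,x)\,da+\iint_{a<t}\kappa(a,t)g(a\mid x)\rho'(t\mid d,x)\,da\,dt\\
&=G(x)+B_d(x),
\end{aligned} \tag{4}
$$
where
$$
G(x)=\int\phi(a)g(a\mid x)\,da,\qquad B_d(x)=\int_0^1\!\!\int_0^1\kappa(a,t)g(a\mid x)\rho'(t\mid d,x)\,da\,dt .
$$
The first equality in (4) uses (1) and A2. The second uses (2) and $\rho(a)=1+\int_0^a\rho'$.

The term $G$ is the same in both treatment groups and need not be estimated. We therefore choose $\kappa$ to make $B_d$ small.

Let $\hat W$ be (3) with $S_C$ replaced by $\max(\hat S_C,1/M)$, where $\hat S_C$ is the Kaplan–Meier estimator. Our estimator $\hat\alpha$ is a measurable minimizer over $|\alpha'|\le M$ of the norm of
$$
U(\alpha')=\frac1n\sum_{i=1}^n\hat W_iX_i\{D_i-\pi(X_i,\alpha')\}. \tag{5}
$$

We build $\phi$ and $\kappa$ from the usual Legendre kernels (cf. Tsybakov, 2009, §1.2). With $\mathcal L_j$ the Legendre polynomials, put
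$$
p_k(u)=\sum_{j=0}^{k-1}(2j+1)\mathcal L_j(1-2u),\qquad K_{k,h}(a)=h^{-1}p_k(a/h)\,1(0\le a\le h).
$$
Orthogonality and the Cauchy–Schwarz inequality give, for every polynomial $P$ of degree below $k$,
$$
\int K_{k,h}P=P(0),\qquad \int K_{k,h}^2=k^2/h,\qquad \int|K_{k,h}|\le k. \tag{6}
$$

*Weights under I1.* Take $k=\max(1,\lceil\gamma\rceil)$, $J=\lceil\ell\rceil$ and $h=h_*(1+z)^{-1/(2s+1)}$, where $h_*\le1/4$ is a small constant. Put $h_j=2^{-j}h$ and $\phi_j=K_{k,h_j}$. Let $\xi$ equal $1$ on $[0,1]$ and $0$ beyond $2$. On $(1,2]$ let it be a polynomial chosen so that $\int_0^2t^i\xi(t)\,dt=0$ for $i=0,\dots,\lfloor\beta\rfloor$. Set
$$
\phi=\phi_0,\qquad \kappa(a,t)=\sum_{j=0}^{J-1}\{\phi_j(a)-\phi_{j+1}(a)\}\,\xi(t/h_j)+\phi_J(a)\,\xi(t/h_J). \tag{7}
$$
Each summand with $j<J$ annihilates low-degree polynomials in each variable. This is why the two smoothness indices add.

**Theorem 1.** *Under A1–A3, I1 and C.1–C.2, uniformly in $n\ge1$, $\varepsilon_1\in[0,1/2]$ and $\varepsilon_2\in[0,M]$,*
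$$
\mathcal R_n\asymp\frac{\ell+(n\varepsilon_1^2\varepsilon_2^2)^{1/(2s+1)}}{n}.
$$
*The upper bound is attained by (5) with the weights (7). The lower bound still holds if the aggregate incidence $\int g(a\mid x)Q(dx)$ is required to be constant in $a$.*

**Proof.** See the Appendix.

Thus a departure from stationarity leaves the order of the risk unchanged if and only if $\varepsilon_1\varepsilon_2\lesssim n^{-1/2}\ell^{s+1/2}$.

The term $\ell$ is present even under stationarity. It reflects the familiar infinite variance of reciprocal length weights when the density is positive at zero. A similar logarithm occurs in Wicksell's problem (Groeneboom & Jongbloed, 1995). There is no conflict with the root-$n$ theorem of EAS. When the hazard is bounded away from zero near onset, the second moment in their finite-variance condition dominates a multiple of $\int_0^1dt/t$.

*Weights under I2.* For $e^{-\ell}\le t\le1/2$, put
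$$
k(t)=\left\lceil\frac{6\ell}{\log\{\ell/(\varepsilon_1t)\}}\right\rceil,\qquad \omega_t=K_{k(t),t},
$$
and let $\omega_t=0$ for $t<e^{-\ell}$. Set
$$
\phi=\omega_{1/2},\qquad \kappa(a,t)=\{\phi(a)-\omega_t(a)\}\,1(t\le1/2). \tag{8}
$$

**Theorem 2.** *Under A1–A3, I2 and C.1–C.2, uniformly in $n\ge1$, $\varepsilon_1\in(0,1/2]$ and $\varepsilon_2\in[0,M]$,*
$$
\mathcal R_n\asymp\frac1n\left\{\ell+\frac{\ell^2}{\log(\ell/\varepsilon_1)}\right\}.
$$
*The upper bound is attained by (5) with the weights (8). For fixed positive $\varepsilon_1,\varepsilon_2$ and every $\beta\ge0$, the order is $(\log n)^2/(n\log\log n)$.*

**Proof.** See the Appendix.

The next result shows that the addition of smoothness in Theorem 1 is due to follow-up.

**Theorem 3.** *Assume A1–A3, I1 and C.1–C.2, fix positive $\varepsilon_1,\varepsilon_2$, and put $\nu=\min(\beta,\gamma)$. If only $(A,D,X)$ is observed, the minimax risk is of order $n^{-(2+2\nu)/(3+2\nu)}$. Here the constants may also depend on $\varepsilon_1,\varepsilon_2$.*

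**Proof.** See the Appendix.

## 4. Comparison of rates and an example

Table 1 lists the rates when the nonzero radii are fixed.

*Table 1. Order of the minimax root mean squared error.*

| Hazard | Incidence | Follow-up | Order |
|---|---|---|---|
| Known | I1 or I2 | Yes | $n^{-1/2}$ |
| Unknown | Stationary | Yes | $(\log n/n)^{1/2}$ |
| Unknown | I2 | Yes | $\log n/(n\log\log n)^{1/2}$ |
| Unknown | I1 | Yes | $n^{-(1+\beta+\gamma)/(3+2\beta+2\gamma)}$ |
| Unknown | I1 | No | $n^{-(1+\nu)/(3+2\nu)}$ |

The example behind Theorem 1 has two groups of patients with constant total incidence. Their shares were equal until $2h$ time units before recruitment and then shifted slightly. The groups differ in their mortality during the first $h$ units after onset.

Now change the propensity score, and adjust the early mortality in each treatment arm so that the change cancels among the survivors of all onsets more than $2h$ units ago. For those cohorts the compensating deaths occurred before recruitment. Such early deaths could be seen among onsets less than $h$ units ago, but there the shift between the two groups cancels the adjustment. The only remaining evidence is a small change in a fraction of order $h$ of the sample. Equation (11) in the Appendix gives the construction.

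The example also limits what can be learned from checks of stationarity, such as those of Asgharian, Wolfson & Zhang (2006). Let $P_0$ be the law with $g\equiv1$, any parameter $\alpha_0$ with $|\alpha_0|\le M-1$, and hazard $\lambda_0$ equal to $\lambda_*$ on $[0,1]$ and to $1$ afterwards. Under $P_0$, stationarity and the working hazard are both exactly correct.

**Corollary 1.** *Suppose that a confidence set for $\alpha$ has coverage at least $0.95$ throughout the class of Theorem 1. Under $P_0$, with probability at least $0.7$, its diameter is at least $c\mathcal R_n^{1/2}$, where $c>0$ depends only on $(p,M,\beta,\gamma)$.*

The two groups may be irregular subsets of the covariate space, or they may be unrecorded disease subtypes. Indeed, all our results remain true if $g$ and $\lambda$ may also depend on an unrecorded subtype that does not affect treatment given $X$, with A3 and I1 or I2 holding in each subtype. For the upper bounds, average (4) over subtypes. For the lower bounds, omit Step 3 in the proof of Lemma 2. In that version $Q$ may have atoms.

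Our estimators are tuned to the smoothness indices and radii. We do not address adaptation to these quantities, sharp constants, or covariate-dependent censoring.

## Appendix

The regularity conditions are as follows.

- **C.1.** $Q$ is atomless and supported on $\{|x|\le M\}$. The smallest eigenvalue of $\int xx^\top Q(dx)$ is at least $1/M$. Also $|\alpha|\le M$.
- **C.2.** $S_C$ is continuous, $S_C(1)\ge1/M$, and $\mu\le M$.

On $[0,1]$, under either incidence assumption, $1/2\le g\le2$, $\lambda\le2M$ and $S\ge e^{-2M}$. Hence $\mu\asymp1$. The densities of $A$ on $[0,1]$ and of $(A,T)$ on $[0,1]^2$ are bounded, and
$$
\operatorname{pr}(R>1/2)\ge e^{-2M}/(4M).
$$

We use the following standard facts about Hölder norms.

- $\|u_1u_2\|_\beta\lesssim\|u_1\|_\beta\|u_2\|_\beta$ and $\|\int_0^\cdot u\|_\beta\lesssim\|u\|_\beta$.
- Composition with a fixed smooth function preserves boundedness of the norm.
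- If $u$ is fixed and smooth, and $u$ and its derivatives are bounded, then $\|u(\cdot/h)\|_\beta\lesssim h^{-\beta}$ for $h\le1$.

In particular, A3 gives $\|\rho'\|_\beta\lesssim\varepsilon_2$. The letter $c$ denotes a sufficiently small positive constant.

### Upper bounds

**Lemma 1.** *Suppose that (2) holds, and that $G(x)\ge1/4$ and $|B_d(x)|\le B$ for all $d,x$. Put $V=\int\phi^2+\iint\kappa^2$. Then $E|\hat\alpha-\alpha|^2\lesssim B^2+V/n$.*

**Proof.** Define
$$
u(\alpha')=\mu^{-1}\int G(x)\,x\,\{\pi(x,\alpha)-\pi(x,\alpha')\}\,Q(dx),\qquad \Delta=\sup_{|\alpha'|\le M}|U(\alpha')-u(\alpha')|.
$$
By C.1, $(\alpha-\alpha')^\top u(\alpha')\ge c|\alpha-\alpha'|^2$. Since $u(\alpha)=0$,
$$
c|\hat\alpha-\alpha|\le|u(\hat\alpha)|\le|U(\hat\alpha)|+\Delta\le|U(\alpha)|+\Delta\le2\Delta .
$$

Let $U_0$ be (5) with $W$ in place of $\hat W$. By (4), $\sup|EU_0-u|\lesssim B$. The bounded densities and the Cauchy–Schwarz inequality give $EW^2\lesssim V$.

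For a smooth function $F$ on $[-M,M]^p$, the fundamental theorem of calculus in each coordinate gives
$$
\sup|F|^2\lesssim\sum_{\iota\in\{0,1\}^p}\int|\partial^\iota F|^2 .
$$
Apply this to $F=U_0-EU_0$. Each derivative is a centred average of independent terms with second moment $\lesssim V$. Therefore $E\sup|U_0-EU_0|^2\lesssim V/n$.

It remains to account for $\hat S_C$. The variable $C$ is censored by the independent variable $R$. The inequality of Bitouzé, Laurent & Massart (1999) states that, for an absolute constant $c_0$ and all $y>0$,
$$
\operatorname{pr}\Bigl\{n^{1/2}\sup_t\operatorname{pr}(R>t)\,|\hat S_C(t)-S_C(t)|>y\Bigr\}\le2.5\,e^{-2y^2+c_0y}.
$$
Thus $\Delta_C=\sup_{t\le1/2}|\hat S_C(t)-S_C(t)|$ satisfies $E\Delta_C^2\lesssim1/n$, and clearly $\Delta_C\le1$.

Put $Z=\delta|\kappa(A,Y)|+\int|\kappa(A,t)|\,dt$, with sample mean $\bar Z$. Then $EZ^2\lesssim V$ and $\sup|U-U_0|\lesssim\Delta_C\bar Z$. Finally,
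$$
E(\Delta_C\bar Z)^2\le2(EZ)^2E\Delta_C^2+2\operatorname{var}(\bar Z)\lesssim V/n .
$$
The three bounds give $E\Delta^2\lesssim B^2+V/n$. ∎

**Proof of the upper bound in Theorem 1.** Suppose $t<a$. If the factor depending on $a$ in the $j$th term of (7) is nonzero, then $a\le h_j$, so $\xi(t/h_j)=1$. The sum therefore telescopes to $\phi_0(a)$, which proves (2).

If $\gamma\le1$, then $\phi$ is a probability density and $G\ge1/2$. Otherwise (6) and Taylor's theorem give $G=g(0\mid x)+O(h^\gamma)\ge1/4$ for small $h_*$.

The vanishing moments give
$$
\Bigl|\int(\phi_j-\phi_{j+1})g\Bigr|\lesssim\varepsilon_1h_j^\gamma,\qquad \Bigl|\int\xi(t/h_j)\rho'(t)\,dt\Bigr|\lesssim\varepsilon_2h_j^{1+\beta}.
$$
These bounds also hold when $\gamma=0$ or $\beta=0$. Since $|\int\phi_Jg|\lesssim1$, we may take
$$
B\lesssim\varepsilon_1\varepsilon_2h^s+\varepsilon_22^{-J}.
$$
Here $\varepsilon_2^24^{-J}\le\varepsilon_2^2e^{-\ell}\le1/n$.

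The $j$th term of (7) is $O(1/h_j)$ and is supported on $[0,2h_j]^2$. For $i\le j$, the inner product of terms $i$ and $j$ is therefore $O(2^{i-j})$. Summing gives $\iint\kappa^2\lesssim J+1$, so $V\lesssim h^{-1}+\ell$. By Lemma 1,
$$
nE|\hat\alpha-\alpha|^2\lesssim zh^{2s}+h^{-1}+\ell\lesssim z^{1/(2s+1)}+\ell. \qquad ∎
$$

**Proof of the upper bound in Theorem 2.** Condition (2) holds because $\omega_t$ is supported on $[0,t]$.

Fix $t\in[e^{-\ell},1/2]$, and write $k=k(t)$ and $y=\ell/(\varepsilon_1t)$. Since $\log y\le y^{1/2}$, we have $k/(6\varepsilon_1t)\ge y/\log y\ge y^{1/2}$. For $|\theta|\le\varepsilon_1$, Taylor's theorem, (6) and $k!\ge(k/e)^k$ give
$$
\Bigl|\int\omega_t(a)e^{\theta a}\,da-1\Bigr|\le ke^{1/4}\frac{(\varepsilon_1t)^k}{k!}\le\Bigl(\frac{6\varepsilon_1t}{k}\Bigr)^k\le y^{-k/2}\le e^{-3\ell}.
$$
Hence $G\ge1/2$. Moreover, $|\int\kappa(a,t)g(a\mid x)\,da|$ is at most $2e^{-3\ell}$ for $t\ge e^{-\ell}$ and at most $2$ for smaller $t$. Thus $B\lesssim\varepsilon_2e^{-\ell}\le n^{-1/2}$.

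Put $\Lambda=\log(\ell/\varepsilon_1)$, which exceeds $1$. By (6) and the substitution $u=\log(1/t)$,
$$
V\lesssim k(1/2)^2+\int_{e^{-\ell}}^{1/2}\frac{k(t)^2}{t}\,dt\lesssim1+\frac{\ell^2}{\Lambda^2}+\int_0^\ell\Bigl\{1+\frac{\ell^2}{(\Lambda+u)^2}\Bigr\}du\lesssim\ell+\frac{\ell^2}{\Lambda}.
$$
Lemma 1 completes the proof. ∎

### Lower bounds

Call $\tau$ *indistinguishable* if there are two mixtures of $n$-sample laws from the class, within total variation distance $1/5$ of each other, such that all components of the first have parameter $\alpha_0$, all components of the second have parameter $\alpha_1$, and $|\alpha_1-\alpha_0|=\tau$. Le Cam's testing argument then gives
$$
\mathcal R_n\ge(\tau/2)^2(1-1/5)/2=\tau^2/10.
$$
It suffices to bound the distance for the uncensored data $(A,T,D,X)$, because independent censoring cannot increase it.

**Lemma 2.** *Let $v$ be uniform on a finite set, with expectation $E_v$. For each $v$, let $g_v$ be a curve allowed by the incidence assumption, with $g_v\le3/2$ on $[0,\infty)$. Let $q_v$ be a real function on $[0,1]$ with $\int q_v=1$ and $\|q_v\|_\beta\le N$. Put $\bar g=E_vg_v$ and $H(a,t)=E_v\{g_v(a)q_v(t)\}$, and suppose that*
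$$
\iint_{0<a<t<1}H(a,t)^2\,da\,dt\le I . \tag{9}
$$
*Then $\tau=c\min\{(nI)^{-1/2},\varepsilon_2/N\}$ is indistinguishable. All the laws used have aggregate incidence $\bar g$. If $\bar g\equiv1$, the first mixture can be taken to be $P_0^n$.*

*If only $(A,D,X)$ is observed, the same conclusions hold with (9) replaced by*
$$
\int_0^1\Bigl\{\int_a^1H(a,t)\,dt\Bigr\}^2da\le I .
$$

**Proof.** *Step 1: the alternative hazards.* Let $S_0$ and $f_0$ correspond to the hazard $\lambda_0$ of $P_0$. Since $N\ge1$, we have $\tau\le1$ for small $c$. Choose $\alpha_1$ with $|\alpha_1-\alpha_0|=\tau$, and put
$$
b=b_d(x)=\frac{\pi_d(x,\alpha_0)}{\pi_d(x,\alpha_1)}-1=O(\tau).
$$
Extend $q_v$ by zero beyond $1$, let $F_v(t)=\int_0^tq_v$, and define
$$
S_v=S_0(1+bF_v),\qquad \lambda_v=\lambda_0-\frac{bq_v}{1+bF_v},\qquad f_v=f_0(1+bF_v)-bS_0q_v .
$$
For small $c$, we have $|bF_v|\le1/2$ and
$$
\|\lambda_v-\lambda_0\|_\beta=O(\tau N)\le\min\{\varepsilon_2,1/(2M)\}.
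$$
Thus $\lambda_v$ is a positive hazard satisfying A3, with survivor function $S_v$ and density $f_v$. Both $\lambda_0$ and $\lambda_v$ equal $1$ after time $1$. Their mean lifetimes are therefore at most $2$, and every normalizing constant below is at most $3\le M$.

*Step 2: an unrecorded label.* Suppose for now that each onset has an unrecorded type $v$, with incidence $g_v$. Compare the parameter $\alpha_0$ and hazard $\lambda_0$ with the parameter $\alpha_1$ and hazards $\lambda_v$. On $a<t$, the two unnormalized densities are
$$
u_0=\pi_d(x,\alpha_0)\,\bar g(a)f_0(t),\qquad u_1=\pi_d(x,\alpha_1)\,E_v\{g_v(a)f_v(t)\}.
$$
They agree for $t>1$. For $t\le1$, the identity $F_v(t)=1-\int_t^1q_v$ gives
$$
u_1-u_0=\{\pi_d(x,\alpha_1)-\pi_d(x,\alpha_0)\}\Bigl\{f_0(t)\int_t^1H(a,t')\,dt'+S_0(t)H(a,t)\Bigr\}. \tag{10}
$$
Only values of $H$ on the region in (9) occur here, and $u_0\ge c$ on that region. By the Cauchy–Schwarz inequality,
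$$
\int(u_1^{1/2}-u_0^{1/2})^2\le\int(u_1-u_0)^2/u_0\lesssim\tau^2I .
$$
Normalizing the square roots to unit $L^2$ norm multiplies their distance by at most $2(\int u_0)^{-1/2}\lesssim1$. The two $n$-sample laws thus have squared Hellinger distance $O(n\tau^2I)$. For small $c$, their total variation distance is at most $1/10$.

If only $(A,D,X)$ is observed, integrate (10) over $t>a$. The result is
$$
\{\pi_d(x,\alpha_1)-\pi_d(x,\alpha_0)\}\,S_0(a)\int_a^1H(a,t)\,dt
$$
for $a\le1$, and zero otherwise. The same argument then applies.

*Step 3: making the label a function of $x$.* Since $Q$ is atomless, there is a measurable map $\Phi$ under which $Q$ becomes uniform on $[0,1)$. Divide $[0,1)$ into $m$ equal intervals, where $m$ is a multiple of the number of labels. Assign labels to intervals uniformly at random, subject to each label receiving the same number of intervals. Let $v(x)$ be the label of the interval containing $\Phi(x)$.

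Use the incidence $g_{v(x)}$ under both hypotheses, and the hazard $\lambda_{v(x)}$ under the second. Every assignment gives a law in the class, with aggregate incidence exactly $\bar g$.

Fix either hypothesis and let $m\to\infty$ with everything else fixed. The normalizing constant is bounded below. It is an average of $m$ bounded variables whose pairwise covariances are $O(1/m)$. It therefore converges in probability to its mean, which is the normalizing constant of Step 2.

For almost every sample, $\Phi(x_1),\dots,\Phi(x_n)$ are distinct, so their labels converge in distribution to independent uniform labels. Consequently the $n$-sample density, averaged over assignments, converges almost everywhere to the product density of Step 2. Scheffé's lemma gives convergence in total variation. For large $m$, the two mixtures are within $1/5$ of each other.

If $\bar g\equiv1$, the first law of Step 2 is $P_0$ itself and needs no approximation. ∎

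In the remaining proofs, $\psi$ is a fixed smooth probability density supported in $(0,1)$, and $\psi_h(t)=h^{-1}\psi(t/h)$. The function $\chi$ is fixed and smooth, takes values in $[0,1]$, and equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. We write $\bar\beta=\lceil\beta\rceil$. For $0<\zeta\le1$, define the probability density
$$
q^\zeta(t)=\frac1{L_\zeta(t+\zeta)}\quad(0\le t\le1),\qquad L_\zeta=\log(1+1/\zeta).
$$

**Proof of the lower bound in Theorem 1.** We give three constructions, each with constant aggregate incidence.

(i) Change only $\alpha$ in $P_0$, by a distance $\tau$. The squared Hellinger distance is $O(\tau^2)$, so $\tau=cn^{-1/2}$ is indistinguishable. This gives $\mathcal R_n\gtrsim\ell/n$ when $n\varepsilon_2^2<1$.

(ii) Suppose $n\varepsilon_2^2\ge1$, so that $n\varepsilon_2^2\ge e^\ell/21$. Use one label, with $g\equiv1$, $q=q^\zeta$ and $\zeta=\exp\{-\ell/(4\bar\beta+4)\}$. Then
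$$
\int_0^1t\,q^\zeta(t)^2\,dt\le1/L_\zeta\lesssim1/\ell,\qquad \|q^\zeta\|_\beta\lesssim\zeta^{-\bar\beta-1}=e^{\ell/4}.
$$
Lemma 2 gives $n\mathcal R_n\gtrsim\min(\ell,e^{\ell/2})\gtrsim\ell$.

(iii) It remains to treat $z\ge1$. Put $h=z^{-1/(2s+1)}/2$ and $\eta=c\varepsilon_1h^\gamma$. For $v=\pm1$, define
$$
g_v(a)=1+v\eta\,\chi(a/h),\qquad q_v(t)=\psi_h(t)+\frac v\eta\{\psi(t)-\psi_h(t)\}. \tag{11}
$$
For small $c$, these curves satisfy I1. Also $\bar g\equiv1$, $\int q_v=1$, and
$$
\|q_v\|_\beta\lesssim\eta^{-1}h^{-1-\beta}\lesssim(\varepsilon_1h^s)^{-1}.
$$
Averaging over $v$ gives
$$
H(a,t)=\chi(a/h)\psi(t)+\{1-\chi(a/h)\}\psi_h(t).
$$
The second term is nonzero only if $t<h<a$, so it vanishes on the region in (9). We may therefore take $I\asymp h$. Lemma 2 gives
$$
n\mathcal R_n\gtrsim\min(h^{-1},zh^{2s})\asymp z^{1/(2s+1)}.
$$
The largest of the three bounds has the asserted order. ∎

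**Proof of Corollary 1.** In each of (i)–(iii), the first mixture is $P_0^n$, and one of the three has $\tau^2\gtrsim\mathcal R_n$. Under $P_0^n$, the set contains $\alpha_0$ with probability at least $0.95$. It contains $\alpha_1$ with probability at least $0.95-0.2$. Hence it contains both with probability at least $0.7$. ∎

**Proof of the lower bound in Theorem 2.** Constructions (i) and (ii) use $g\equiv1$, so $\mathcal R_n\gtrsim\ell/n$ also holds under I2. Put
$$
\zeta=\varepsilon_1/\ell=e^{-\Lambda},\qquad c_1=1/(20\bar\beta+36),\qquad k=\lfloor c_1\ell/\Lambda\rfloor .
$$
If $k=0$ or $n\varepsilon_2^2<1$, then $\ell^2/\Lambda\lesssim\ell$ and the proof is complete. Otherwise $k\asymp\ell/\Lambda$, $k/\varepsilon_1\le1/\zeta$ and $\zeta<1/5$.

*The construction.* Use the labels $v=0,\dots,k-1$, with $g_v(a)=\exp(-v\varepsilon_1a/k)$. Let $P=p_k/k^2$, which is a convex combination of the polynomials $\mathcal L_j(1-2u)$ with $j<k$. It satisfies
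$$
P(0)=1,\qquad\int_0^1P^2=k^{-2},\qquad\sup_{[0,1]}|P'|\le k^2,\qquad |P(u)|\le(3+4|u|)^{k-1}\quad(u\in\mathbb C). \tag{12}
$$
The third property follows from $|\mathcal L_j'|\le j(j+1)/2$ on $[-1,1]$. The fourth follows from $|\mathcal L_j(w)|\le(1+2|w|)^j$, a consequence of Laplace's integral for $\mathcal L_j$.

Define coefficients $e_v(t)$ by the polynomial identity in $w$
$$
P\Bigl\{\frac{k(1-w)}{\varepsilon_1(t+\zeta)}\Bigr\}=\frac1k\sum_{v=0}^{k-1}e_v(t)w^v . \tag{13}
$$
With $h=\zeta^5$, set
$$
q_v(t)=q^\zeta(t)e_v(t)+\psi_h(t)\Bigl(1-\int_0^1q^\zeta e_v\Bigr).
$$
Then $\int q_v=1$ for every $v$.

*The integral in (9).* Put $y(a)=(k/\varepsilon_1)(1-e^{-\varepsilon_1a/k})$. On $[0,1]$, we have $0\le y(a)\le a$ and $y'(a)\ge1/2$. Substituting $w=e^{-\varepsilon_1a/k}$ in (13) gives
$$
H(a,t)=q^\zeta(t)P\Bigl\{\frac{y(a)}{t+\zeta}\Bigr\}+\psi_h(t)r(a),\qquad r(a)=\bar g(a)-\int_0^1q^\zeta(u)P\Bigl\{\frac{y(a)}{u+\zeta}\Bigr\}du .
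$$
By (12) and a change of variable in $a$, the square of the first term has integral over $a<t$ at most
$$
\int_0^1q^\zeta(t)^2\,\frac{2(t+\zeta)}{k^2}\,dt=\frac2{k^2L_\zeta}\le\frac2{k^2\Lambda}.
$$
The second term contributes only where $a<t<h$. There $|\bar g(a)-1|\le a$, and the argument of $P$ in $r(a)$ lies in $[0,a/\zeta]\subset[0,1]$. Hence
$$
|r(a)|\le a+k^2a/\zeta\le2\zeta^2 .
$$
The square of this term has integral at most $4\zeta^4\int t\,\psi_h(t)^2\,dt\lesssim\zeta^4$. Since $k^2\Lambda\le\ell^2\le\zeta^{-2}$, we may take
$$
I\asymp(k^2\Lambda)^{-1}\asymp\Lambda/\ell^2 .
$$

*The norm of $q_v$.* Let $t$ be complex and within $\zeta/2$ of $[0,1]$. For $|w|=1$, the argument of $P$ in (13) has modulus at most $4\zeta^{-2}$. By (12) and Cauchy's coefficient estimate,
$$
|e_v(t)|\le k(19\zeta^{-2})^{k-1}\le k\zeta^{-4(k-1)}.
$$
Also $|q^\zeta(t)|\le2/\zeta$. Thus $q^\zeta e_v$ is analytic on this neighbourhood and bounded by $\zeta^{-4k}$. Cauchy's estimate for derivatives gives $\|q^\zeta e_v\|_\beta\lesssim\zeta^{-4k-\bar\beta}$. Since $\|\psi_h\|_\beta\lesssim\zeta^{-5(\bar\beta+1)}$,
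$$
\|q_v\|_\beta\lesssim\zeta^{-4k-5(\bar\beta+1)}\le\exp\{(5\bar\beta+9)k\Lambda\}\le e^{\ell/4}.
$$

Lemma 2 and $n\varepsilon_2^2\ge e^\ell/21$ now give
$$
n\mathcal R_n\gtrsim\min(\ell^2/\Lambda,\ e^{\ell/2})\gtrsim\ell^2/\Lambda. \qquad ∎
$$

### The case without follow-up

**Proof of Theorem 3.** Take $h=c\,n^{-1/(3+2\nu)}$.

For the upper bound, use $W=\phi(A)/S_*(A)$ with $\phi=K_{k,h}$ and $k=\lceil\nu\rceil+1$. Then
$$
E_{d,x}(W)=G(x)+\int\phi\,g\,(\rho-1),\qquad EW^2\lesssim1/h .
$$
If $\nu=0$, then $G\ge1/2$ and the last integral is $O(h)$.

If $\nu>0$, then $G=g(0\mid x)+O(h^\nu)\ge1/4$. Moreover,
$$
g(a)\{\rho(a)-1\}=a\,g(a)\int_0^1\rho'(au)\,du
$$
is $a$ times a function of bounded $\nu$-norm. It is therefore within $O(a^{1+\nu})$ of a polynomial that has degree below $k$ and vanishes at zero. By (6), the last integral is $O(h^{1+\nu})$.

In both cases, the proof of Lemma 1, without the Kaplan–Meier step, gives risk $O\{h^{2+2\nu}+(nh)^{-1}\}$.

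For the lower bound we use the last part of Lemma 2. If $\beta\le\gamma$, take one label with $g\equiv1$ and $q=\psi_h$. We may then take $I=h$ and $N\asymp h^{-1-\beta}$.

If $\gamma<\beta$, put $\eta=c\varepsilon_1h^{1+\gamma}$. For $v=\pm1$, define
$$
g_v(a)=1-v\eta\,\frac{1-\chi(a/h)}{a},\qquad q_v(t)=-\frac{d}{dt}\Bigl\{(1-t)\Bigl(1+\frac{vt}{\eta}\Bigr)\Bigr\}.
$$
The function $\{1-\chi(u)\}/u$ is smooth and bounded, with bounded derivatives. Hence $\|g_v-1\|_\gamma\lesssim\eta h^{-1-\gamma}$, and for small $c$ both I1 and $g_v\le3/2$ hold. Also $\int q_v=1$, $\|q_v\|_\beta\lesssim1/\eta$, and
$$
\int_a^1H(a,t)\,dt=(1-a)\chi(a/h).
$$
We may thus take $I=2h$ and $N\asymp h^{-1-\gamma}$.

In either case the risk is at least a constant multiple of
$$
\min\{(nh)^{-1},h^{2+2\nu}\}\asymp n^{-(2+2\nu)/(3+2\nu)}. \qquad ∎
$$
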